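# Near-Optimal Federated Personalization of Early-Exit Networks under Hidden Mean-Square Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning of early-exit networks trains one shared backbone and several personal exits per client. X-FED lets exits learn across clients, but its convergence bound has a heterogeneity floor. Guarantees for purely local exits have no floor, but their exit-noise term does not improve with the number of clients. We propose SEM-FED, which matches exits by splitting, evicting and merging groups. With $n$ clients and $N$ expected samples per client, its squared gradient norm is

$$\widetilde O\Big(\min_{1\le K\le n}\big\{\zeta_K^2+\sqrt{K/(nN)}\big\}+1/N\Big)$$

when the other problem parameters are fixed. Here $\zeta_K^2$ is the mean-square gradient dissimilarity of the best partition of the exits into an average of $K$ classes per depth. Since $\zeta_n=0$, there is no floor. The classes are unknown and may change with depth, and no two clients need be uniformly close. We also prove a lower bound for every nondegenerate profile $(\zeta_K)$, which shows that this rate is minimax optimal up to logarithms.

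## 1 Introduction

An early-exit network attaches classifiers to several depths of a backbone, so that easy inputs can leave early. Liu, Zhou, Fang and Tong [1] introduced the personalized federated training of such networks. Their method, X-FED, shares the backbone and overwrites each client's last exit with a similarity-weighted average across clients. Under smoothness, bounded variance and bounded gradients, their main theorem gives stationarity up to a heterogeneity term.

Can exits provably gain from other clients without paying such a floor? The natural measure of similarity is the usual one in federated optimization: at each point, the gradients in a class are close *on average over its members*. This condition is hard to exploit when the classes are hidden. Every client may be an outlier somewhere, so even exact gradients can send it to the wrong group. Moreover, two clients may agree at one depth and disagree at another.

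Existing guarantees do not cover this situation. Keeping exits local [2, 3] removes the floor but leaves an error of order $N^{-1/2}$, however many clients participate. Nonconvex clustering methods [5, 6] obtain a speedup, but require all members of a cluster to share stationary points and different clusters to be separated.

In this paper, we present SEM-FED (**S**plit, **E**vict, **M**erge). It splits groups only when their disagreement is large enough to pay for the mistakes of a split. It then collects the smallest groups and matches their exits again. The analysis shows that a typical exit is rematched at most once on average, although the backbone keeps moving.

Our contributions are as follows.

- We replace the convergence bound of [1] by one with no floor and no bounded-gradient assumption. It adapts to the whole hidden profile $(\zeta_K)$ and, when $\zeta_K$ is small, improves the exit-noise term of [3] by a factor $\sqrt{n/K}$, up to logarithms (Theorem 1).
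- We prove a lower bound for all randomized algorithms that matches every noise and heterogeneity term (Theorem 2).
- For this purpose, we construct smooth hard functions whose gradient is *everywhere* within a square-root-logarithmic factor of the target accuracy (Lemmas 6 and 7).

## 2 Related Work

**Partial Personalization.** Pillutla et al. [2] analyze models with shared and personal parameters, and Chen et al. [3] sharpen their rates. For the criterion (2) below, the exit-noise term of [3, Corollary 3.8] is $\sqrt{L\Delta\sigma_h^2/N}$. Their Scaffold-P removes a dissimilarity assumption on the backbone, but still trains each personal block on one client's data.

**Cross-Client Collaboration.** Sattler et al. [4] split a group when its shared model becomes stationary, an idea we adopt. Werner et al. [5] and Hashemi et al. [6] prove nonconvex rates under separation and a multiplicative similarity condition on every client. That condition is incomparable with our additive, averaged one. Even et al. [7] give matching bounds for convex losses with known pairwise distances. Other work serves a single target client [8, 9] or treats linear stochastic approximation [10].

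**Techniques.** We use Awerbuch's ball growing [11], the logarithmic merging of Bentley and Saxe [12], and the median-of-means method of Nemirovski and Yudin (see [14]). Charging lost inliers to progress is in the spirit of list-decodable filtering [13]. Our lower bound uses the gated chains of Carmon et al. [15] and Bernoulli noise as in Arjevani et al. [16]. Its tree coordinates are inspired by Bourgain's embedding of trees [17]. Lower bounds for nonsmooth Lipschitz objectives appear in [18].

## 3 Problem Statement

**Objective.** There are $n\ge2$ clients with $m$ exits each. Put $\bar n=nm$. An exit $e=(i,j)$ belongs to client $i$ and has depth $j$. With equal weights, the objective of [1, Eq. (3)] is

$$F(x)=\frac1{\bar n}\sum_e F_e(\phi,h_e),\qquad x=(\phi,(h_e)_e).\tag{1}$$

Write $g_e=\nabla_hF_e(\phi,h_e)$. We measure

$$\mathcal E(x)=\|\nabla_\phi F(x)\|^2+\frac1{\bar n}\sum_e\|g_e\|^2.\tag{2}$$

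The convergence analysis of [1] treats all exits of a client as one block. This is the case $m=1$, which also covers losses that couple a client's exits through distillation. The criterion in [1] multiplies the second term of (2) by the sampling rate, so ours is at least as large.

**Protocol.** In each of $T$ rounds, a fresh uniform sample of $sn$ clients participates. Each makes at most $E$ stochastic gradient queries. Put $N=sET$. In the initial model $x^0$, all exits at depth $j$ equal $h_j^0$. The constants $L,\Delta,\sigma_\phi,\sigma_h$ below are positive and known. The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Smoothness).** Each $\nabla F_e$ is $L$-Lipschitz.

**Assumption 2 (Unbiased gradients, bounded variance).** A query to client $i$ returns an unbiased estimate of $\frac1m\sum_j\nabla_\phi F_{(i,j)}$ with variance at most $\sigma_\phi^2$. It also returns an unbiased estimate of each $g_{(i,j)}$ with variance at most $\sigma_h^2$. Different queries use independent samples.

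**Assumption 3 (Gap).** (a) $F(x^0)-\inf F\le\Delta$. (b) $F_{(i,j)}(\phi,h_j^0)-F_{(i,j)}(\phi,h)\le\Delta$ for all $i,j,\phi,h$.

The block smoothness of [1] implies Assumption 1 with $L=(1+\chi)\max\{L_\phi,L_h\}$. Assumption 3(b) is not made in [1], and we need it only for the speedup. It holds for linear softmax exits initialized at zero. Their loss then equals $\ln(\#\text{labels})$ for every backbone, with or without distillation terms, and all losses are nonnegative.

**Heterogeneity Profile.** A *class* $S$ is a set of exits of one depth, and $F_S$ is their average loss. For $1\le K\le n$, define

$$\zeta_K^2=\min_{\mathcal S}\ \frac1{\bar n}\sum_{S\in\mathcal S}\ \sup_{\phi,h}\ \sum_{e\in S}\|\nabla_hF_e(\phi,h)-\nabla_hF_S(\phi,h)\|^2,\tag{3}$$

where $\mathcal S$ ranges over partitions of the exits into at most $Km$ classes. Every instance has a profile $\infty\ge\zeta_1\ge\dots\ge\zeta_n=0$.

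**The Previous Guarantee.** With learning rate $\eta$ and teacher weights $k_j^i$, Theorem 1 of [1] bounds its time-averaged criterion by

$$\frac{2\Delta}{E\eta T}+\eta\Phi_1+\eta^2\Phi_2+O(\delta_i),\qquad \delta_i=\frac1\eta\sum_{j\ne i}k_j^i\|h_{jm}-h_{im}\|^2,$$

where $\Phi_1,\Phi_2$ depend on the gradient and variance bounds. Two points matter when comparing with it.

*The floor is real.* Take two always-participating clients with scalar exits, no noise, $E=1$ and $\eta<1$. Let their losses be $\frac12(h-1)^2$ and $\frac12(h-3)^2$ on $[0,4]$, extended linearly. From $h^0=2$ the exits move to $2\mp\eta$. Their cosine is one, so X-FED averages them back to $2$, and the gradients never vanish. Here $\delta_i\le2\eta$. The distance in $\delta_i$ must therefore be read unsquared, which is what the Cauchy–Schwarz step in [1] yields.

*The factor $1/n$ on the exit noise in $\Phi_1$ is not a valid speedup.* The argument in [1] also applies to purely local exits, for which $\delta_i=0$. With no backbone, $s=E=1$, $n=T$ and $\eta=T^{-1/3}$, it would give $O(T^{-2/3})$. The second instance in our proof of Theorem 2 has bounded gradients and forces $\widetilde\Omega(T^{-1/2})$.

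**Challenges.** The supremum in (3) lies outside the sum over a class. If a class is scattered over many groups, each fragment sits at a different point and can use the entire dissimilarity budget of the class. Each extra group also adds noise. Both effects must be controlled without knowing the classes.

**Scope.** We study stationarity for a fixed objective, as the analysis of [1] does. Our guarantee concerns a new algorithm, which the first example shows to be necessary. We do not optimize logarithmic factors or report experiments.

## 4 Method

### 4.1 SEM-FED Overview

**Principles.** A *group* is a set of exits of one depth that share a parameter vector. In the terms of [1], its members teach one another with equal weights. Groups are organized into *pools*. To *create* a pool from a set of exits, we form one group for each depth present and reset its parameter to $h_j^0$.

Equip the model space with the norm $|x|^2=\|\phi\|^2+\bar n^{-1}\sum_e\|h_e\|^2$. In this geometry the gradient of $F$ is $g=(\nabla_\phi F,(g_e)_e)$, and

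$$F(x+u)\le F(x)+\langle g,u\rangle+\tfrac L2|u|^2.\tag{4}$$

Let $\bar g$ be obtained from $g$ by replacing each $g_e$ with its group mean. This is an orthogonal projection, so

$$\mathcal E(x)=|\bar g|^2+\frac1{\bar n}\sum_G\frac1{2|G|}\sum_{e,e'\in G}\|g_e-g_{e'}\|^2.\tag{5}$$

**Workflow.** Gradient steps reduce the first term of (5), and splits reduce the second. A *run* has a tolerance $\varepsilon$ and a class budget $K$. For a failure probability $\beta\in(0,1)$, set

$$\ell=\lceil\log_2(8\bar nT/\beta)\rceil,\qquad \theta=\frac1{36\ell^2}.$$

### 4.2 Gradient Estimation

An *epoch* consists of $\tau=\lceil\ell/s\rceil$ rounds during which the model is fixed. On its first participation in an epoch, a client returns the mean of $E$ stochastic gradients. If some client is missed, the algorithm stops and outputs $x^0$.

Suppose one epoch estimates a vector with variance at most $v$. To *estimate it to accuracy $\alpha$*, form $\ell$ block means of $\lceil144v/\alpha^2\rceil$ epochs each. Return a block mean that lies within $2\alpha/3$ of more than half of the block means, or any block mean if there is none.

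For $g_e$ we take $v=\sigma_h^2/E$, and all exits use the same epochs. Whenever we estimate $\bar g$, there will be at most $2Km\ell$ groups. The members of a group belong to distinct clients, so in the norm $|\cdot|$ we may take

$$v=\frac{\sigma_\phi^2+2K\ell\sigma_h^2}{nE}.\tag{6}$$

**Proposition 1 (Accuracy).** With probability at least $1-\beta$, no client is missed and every estimate made in the $T$ rounds has its requested accuracy.

The proof is in Appendix A.1.

### 4.3 Conflict-Triggered Splitting

Let $W_*$ be the smallest number of the form $2^k\varepsilon$ with $W_*^2\ge\bar n\varepsilon^2$. The *scales* are $W_*,W_*/2,\dots,\varepsilon$, and there are at most $\ell$ of them.

**Conflict Test.** At scale $W$, obtain estimates $y_e$ of all $g_e$ to accuracy $r=\theta W/(8\ell)$. Call an ordered pair in one group *far* if $\|y_e-y_{e'}\|>4W$. For a pool $P$, put

$$A_P(W)=\sum_{G\subseteq P}\frac{\#\{\text{far pairs in }G\}}{|G|}.$$

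The pool is *in conflict* if

$$A_P(W)\,W^2\ge\bar n\varepsilon^2.\tag{7}$$

**Split.** While a group $G\subseteq P$ contains two estimates more than $W$ apart, do the following.

1. Choose one of these two, $y_a$, whose closed ball of radius $W/2$ contains at most half of $G$. This is possible because the two balls are disjoint.
2. Put $B_t=\{e\in G:\|y_e-y_a\|\le4rt\}$. Take the least integer $t\ge0$ with $|B_{t+1}|\le(1+\theta)|B_t|$.
3. Replace $G$ by $B_t$ and $G\setminus B_t$. Both keep the parameter of $G$.

We call $B_t$ the *cut ball* and $B_{t+1}\setminus B_t$ its *shell*. Since $\bar n\ge(1+\theta)^t\ge2^{\theta t}$, we have $4rt\le W/2$. Hence $1\le|B_t|\le|G|/2$.

After all cuts, let $\bar y_G$ be the mean estimate in group $G$. Every group $G\subseteq P$ with $\|\bar y_G\|>W$ moves its parameter by $-\bar y_G/L$.

### 4.4 Eviction and Merging

While the split pool has more than $2Km$ groups, evict a smallest group. Create one new pool from all the evicted exits, if there are any. Then, while two pools have sizes within a factor of two, dissolve both and create a pool from their union. The size of a pool is its number of exits.

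Afterwards there are at most $1+\log_2\bar n\le\ell$ pools, each with at most $2Km$ groups. This justifies (6).

### 4.5 Putting It Together

> **Algorithm 1: one run with parameters $(\varepsilon,K)$**
>
> Start at $x^0$ with one pool created from all exits. Repeat:
>
> 1. Compute an estimate $\hat g$ of $\bar g$ to accuracy $\varepsilon/2$. If $|\hat g|>3\varepsilon/2$, set $x\leftarrow x-\hat g/L$ and begin the next iteration.
> 2. Test the scales from largest to smallest, stopping as soon as some pool is in conflict. If none ever is, **return** $x$.
> 3. Split one pool in conflict at that scale (Section 4.3).
> 4. Evict and merge (Section 4.4).

SEM-FED performs one run for every pair

$$\varepsilon^2\in\{2^{-k}L\Delta:0\le k\le\lceil\log_2T\rceil\},\qquad K\in\{\min(2^k,n):0\le k\le\lceil\log_2n\rceil\}.$$

There are at most $\ell^2$ runs, and each is allowed $\lfloor T/(\ell^2\tau)\rfloor$ epochs. The output $\hat x$ is a returned model with the smallest $\varepsilon$, or $x^0$ if no run returns. The algorithm uses no information about the profile.

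**Communication Cost.** A participating client receives one model and sends one vector of the same size. Unlike in X-FED, this includes the shallow exits.

**Computational Cost.** Clients compute at most $E$ gradients per round and keep no state. The server's work per round is polynomial in $\bar n$, $\ell$ and the model dimension.

## 5 Main Results

For a profile $d=(d_1,\dots,d_n)$, define

$$\mathcal R(d)=\min_{1\le K\le n}\left\{d_K^2+\sqrt{\frac{L\Delta(\sigma_\phi^2+K\sigma_h^2)}{nN}}\right\}+\frac{\sigma_h^2}{N}.$$

**Theorem 1 (Convergence of SEM-FED).** Under Assumptions 1–3, with probability at least $1-\beta$,

$$\mathcal E(\hat x)\le C\ell^{13}\min\left\{L\Delta,\ \mathcal R(\zeta)+\frac{L\Delta}{sT}\right\}.$$

Without Assumption 3(b), the bound holds with the minimum in $\mathcal R$ evaluated at $K=n$.

**Theorem 2 (Lower bound).** Let $N\ge1$, and let $\infty\ge d_1\ge\dots\ge d_n=0$ satisfy $d_1^2\ge\sigma_h^2/N$. Consider any randomized algorithm in the protocol of Section 3, even one that knows $d$ and sees all query answers. There is a finite-dimensional instance with bounded gradients, satisfying Assumptions 1–3 and $\zeta_K\le d_K$ for all $K$, on which

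$$\Pr\left[\mathcal E(\hat x)\ge\frac c\Lambda\min\{L\Delta,\mathcal R(d)\}\right]\ge\frac17,\qquad \Lambda=\ln\left(3+\frac{L\Delta nN}{\min\{\sigma_\phi^2,\sigma_h^2\}}\right).$$

The proofs are in Appendices A.2 and A.3. The condition on $d_1$ excludes only populations in which tying all exits of each depth already costs less than $\sigma_h^2/N$.

**Optimality.** We have $L\Delta/(sT)\le\mathcal R(d)$ whenever

$$EL\Delta\le\sigma_h^2\qquad\text{or}\qquad sT\ge\frac{nEL\Delta}{\sigma_\phi^2+\sigma_h^2}.$$

In either case, for every profile in Theorem 2, the minimax error at confidence $9/10$ is $\widetilde\Theta(\min\{L\Delta,\mathcal R(d)\})$. Outside these cases we do not claim that the term $L\Delta/(sT)$ is optimal.

The following examples take $L=\Delta=\sigma_\phi=\sigma_h=E=1$. The guarantee for local exits is then of order $N^{-1/2}$.

**Every Client Is an Outlier Somewhere.** Let $m=1$, and let each loss be one of $K$ base losses plus a private bump of maximal slope one. Suppose the bumps have disjoint supports. Any two classmates have gradients at distance one somewhere, yet $\zeta_K^2\le K/n$. Theorem 1 gives $\widetilde O(K/n+1/N)$.

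**Similarity Changes with Depth.** Let $n=2^m$. At depth $j$, the $j$-th bit of the client index selects one of two losses whose exit gradients differ by one somewhere. Then $\zeta_2=0$, and Theorem 1 gives $\widetilde O((nN)^{-1/2}+1/N)$. In contrast, a cluster of $k$ whole clients contributes at least $(k-1)/2$ to the sum in (3). Even the best clustering of clients therefore has more than $n/2$ clusters or dissimilarity at least $1/(4m)$.

**A Continuum of Clients.** If $d_K=K^{-1/q}$ for $K<n$ and a fixed $q>0$, optimizing over $K$ gives the minimax error

$$\widetilde\Theta\big(\min\{N^{-1/2},(nN)^{-2/(q+4)}\}+1/N\big).$$

## 6 Conclusion

Cross-client training of exits can avoid a heterogeneity floor and still benefit from the size of the federation. Similarity on average suffices, even when it is hidden and differs across depths. Up to logarithms, the profile $(\zeta_K)$ determines the statistical cost. It remains open to reduce the logarithmic factors and to decide whether Assumption 3(b) is necessary for the speedup.

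## A Appendix

### A.1 Proof of Proposition 1

An epoch misses some client with probability at most $n(1-s)^\tau\le n2^{-\ell}$. To analyze the estimates, consider the process in which missed clients also answer. It agrees with the real process until the first miss.

Condition on the history before an estimate. By Chebyshev's inequality, each block mean has error above $\alpha/3$ with probability at most $1/16$, independently of the others. At least half of them do so with probability at most $2^\ell16^{-\ell/2}=2^{-\ell}$.

Otherwise, more than half of the block means are accurate to $\alpha/3$, and each of these qualifies for selection. Any qualifying block mean lies within $2\alpha/3$ of one of them, so its error is at most $\alpha$.

There are at most $T$ epochs and $\bar nT$ estimates. The total failure probability is at most $2\bar nT2^{-\ell}\le\beta$. ∎

### A.2 Convergence Analysis of SEM-FED

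**Proof Outline.** Lemmas 1–5 are deterministic. They concern a run with no epoch limit and any sequence of accurate estimates. We show that every returned model is nearly stationary and that every other iteration makes progress. Resets can undo progress, and Lemmas 3 and 4 bound their number.

**Lemma 1 (Bounding the returned error).** For every $K$, a returned model satisfies $\mathcal E(x)\le52\ell^2\varepsilon^2$.

*Proof.* Line 1 gives $|\bar g|\le2\varepsilon$. Since (7) fails at scale $W_*$, every pool has $A_P(W_*)<1$.

Suppose two estimates in a group $G$ were more than $8W_*$ apart at this scale. Every member of $G$ would be far from one of them, giving $A_P(W_*)\ge1$. Hence all true gradients in a group are within $8W_*+2r\le10W_*$ of each other.

Pairs at true distance at most $5\varepsilon$ contribute at most $13\varepsilon^2$ to (5). Every other pair has distance in $(5W,10W]$ for some scale $W$, and is far at that scale. For one pool and one scale, such pairs contribute at most $50W^2A_P(W)/\bar n<50\varepsilon^2$.

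There are at most $\ell$ pools and $\ell$ scales, and $\ell\ge3$. Thus $\mathcal E(x)\le(17+50\ell^2)\varepsilon^2\le52\ell^2\varepsilon^2$. ∎

**Lemma 2 (Bounding the descent).** Every step in line 1 and every execution of line 3 decreases $F$ by at least $\varepsilon^2/(8L)$.

*Proof.* In line 1, $\hat g$ is constant on groups, so $\langle g,\hat g\rangle=\langle\bar g,\hat g\rangle$. Also $|\bar g|>\varepsilon$. By (4),

$$F(x)-F(x-\hat g/L)\ge\frac{|\bar g|^2-|\hat g-\bar g|^2}{2L}\ge\frac{3\varepsilon^2}{8L}.$$

In line 3, the cuts do not change $F$. By the same calculation, a group $G$ that moves decreases $F$ by at least

$$\frac{|G|}{\bar n}\cdot\frac{(W-r)^2-r^2}{2L}\ge\frac{|G|\,W^2}{4L\bar n}.$$

These decreases add because the backbone is fixed.

After the cuts, each estimate is within $W$ of its group mean. The two members of a far pair thus have group means more than $2W$ apart, so at least one of them moves. An original group $G$ with $k$ moving members has at most $2k|G|$ far pairs. Hence at least $A_P(W)/2$ exits move, and (7) gives the claim. ∎

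In the next three lemmas we assume

$$\zeta_K^2\le\frac{\theta^3\varepsilon^2}{64\ell^2}.\tag{8}$$

**Lemma 3 (Bounding evictions).** Suppose a pool is created with $p$ exits. Over its lifetime, the values $A_P(W)$ at its splits sum to at most $2\ell p$, and it evicts at most $6\theta\ell p$ exits.

*Proof.* For one execution of line 3, let $X$ be the sum of the sizes of its cut balls. Members of an original group that enter no cut ball stay together. Every far pair is separated, so it has a member in some cut ball. Counting as in Lemma 2 gives $A_P(W)\le2X$.

Whenever an exit enters a cut ball, its group size at least halves. Groups never grow during the lifetime of a pool. Therefore

$$\sum X\le\ell p,\tag{9}$$

which proves the first claim.

Fix a partition attaining (3). For the analysis only, we *mark* exits so as to maintain the following invariant:

> Within the pool, all unmarked members of any one class lie in a single group.

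When the pool is created, all its exits are unmarked and the invariant holds. Gradient steps and evictions preserve it. At a split we mark exits in two ways.

*Outliers.* Before the cuts, mark every unmarked $e$ with $\|g_e-\nabla_hF_S(\phi,h_e)\|>r$, where $S$ is its class. By the invariant, the unmarked members of each class are evaluated at a single point. So (3), (8) and (7) bound the number of new marks by

$$\frac{\bar n\zeta_K^2}{r^2}=\frac{64\ell^2\bar n\zeta_K^2}{\theta^2W^2}\le\frac{\theta\bar n\varepsilon^2}{W^2}\le\theta A_P(W)\le2\theta X.$$

The estimates of any two unmarked classmates are now within $4r$.

*Shells.* At each cut, mark the shell. This adds at most $\theta X$ marks during the split. If an unmarked exit lies in $B_t$, all its unmarked classmates lie in $B_{t+1}$. Once the shell is marked, those still unmarked lie in $B_t$. The invariant is therefore preserved.

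By (9), at most $J=3\theta\ell p$ exits are marked during the lifetime of the pool. Evicted groups that are entirely marked thus have total size at most $J$.

Now consider an evicted group with an unmarked member. Just before its eviction there are more than $2Km$ groups, and at most $Km$ of them contain unmarked exits. At least $Km$ groups are therefore entirely marked, so a smallest group has size at most $J/(Km)$. This eviction also removes all remaining unmarked members of some class. It can happen at most $Km$ times.

The total number of evicted exits is at most $J+Km\cdot J/(Km)=6\theta\ell p$. ∎

**Lemma 4 (Bounding resets).** At any time, the initial sizes of all pools created so far sum to at most $2\bar n$. Consequently, resets increase $F$ by at most $\Delta$ in total.

*Proof.* Let $Z$ be this sum, and let $Y$ be the number of exits evicted so far, counted with multiplicity. Lemma 3 gives $Y\le6\theta\ell Z$. Consider the potential

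$$\Theta=\sum_P|P|\log_2\frac{\bar n}{|P|}\ge0,$$

which starts at zero. Moving $k$ exits from a pool of size $p$ into a new pool increases $\Theta$ by

$$k\log_2\frac pk+(p-k)\log_2\frac p{p-k}\le k(\log_2\bar n+2)\le k\ell.$$

A merge multiplies the pool size of each exit involved by at least $3/2$. It decreases $\Theta$ by at least half the size of the new pool. The pools created by merges therefore have total size at most $2\ell Y$, and

$$Z\le\bar n+Y+2\ell Y\le\bar n+18\theta\ell^2Z=\bar n+Z/2.$$

Thus $Z\le2\bar n$. Excluding the first pool, there are at most $\bar n$ resets of individual exits. By Assumption 3(b), each increases $F$ by at most $\Delta/\bar n$. ∎

**Lemma 5 (Bounding epochs).** If $\varepsilon^2\le L\Delta$, the number of epochs before the run returns is at most

$$C\left[\frac{\ell^2L\Delta}{\varepsilon^2}\left(1+\frac{\sigma_\phi^2+K\sigma_h^2}{nE\varepsilon^2}\right)+\frac{\ell^8\sigma_h^2}{E\varepsilon^2}\right].\tag{10}$$

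*Proof.* By Lemmas 2 and 4 and Assumption 3(a), there are at most $16L\Delta/\varepsilon^2+1$ iterations. By (6), their estimates in line 1 are covered by the first term of (10).

Since $r=W/(288\ell^3)$, a scan that ends at scale $W$ uses

$$O\big(\ell^2+\ell^7\sigma_h^2/(EW^2)\big)$$

epochs, by a geometric sum. The $\ell^2$ terms are again covered by the first term of (10). Over all scans that end in a split, (7) and Lemmas 3 and 4 give

$$\sum\frac1{W^2}\le\frac{\sum A_P(W)}{\bar n\varepsilon^2}\le\frac{4\ell}{\varepsilon^2}.$$

The final scan adds $1/\varepsilon^2$. This gives the second term. ∎

**Proof of Theorem 1.** Work on the event of Proposition 1. Inequality (4) with $u=-g/L$ gives $\mathcal E(x^0)\le2L\Delta$. Together with Lemma 1, this shows $\mathcal E(\hat x)\le52\ell^2L\Delta$.

For a large absolute constant $C_1$, put

$$\varepsilon_*^2=C_1\ell^{11}\big(\mathcal R(\zeta)+L\Delta/(sT)\big).$$

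If $\varepsilon_*^2>L\Delta$, we are done. Otherwise, since $\varepsilon_*^2\ge L\Delta/T$, the grid contains a value $\varepsilon^2\in[\varepsilon_*^2,2\varepsilon_*^2]$. If $K_0$ attains the minimum in $\mathcal R(\zeta)$, the grid also contains some $K\in[K_0,2K_0]$, and $\zeta_K\le\zeta_{K_0}$.

For this pair and large $C_1$, condition (8) holds and (10) is at most $sT/(2\ell^3)\le T/(\ell^2\tau)$. Any prefix of this run can be continued with exact estimates, so Lemma 5 shows that it returns within its allowance. Lemma 1 then gives $\mathcal E(\hat x)\le104\ell^2\varepsilon_*^2$.

Finally, a run with $K=n$ never evicts and hence never resets. Lemma 1 does not use Assumption 3(b) either. This proves the last statement. ∎

### A.3 Proof of the Lower Bound

**Proof Outline.** To respect a prescribed profile, different classes must have close gradients while remaining independently hard. The usual gradient bound for the chain of [15] grows as the square root of its length, which is too large for this purpose. We build a flatter chain and hide it along a random path in a tree.

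**Lemma 6 (A flat hard family).** There are absolute constants $M_0\ge2$ and $C_0\ge1$ such that the following holds. For each integer $M\ge M_0$ and $D=10M^4$, there are functions $f_a$, indexed by $a\in[D]^M$, on a common Euclidean space with these properties.

1. $\nabla f_a$ is bounded by $C_0$ and is $C_0$-Lipschitz, and $f_a(0)-\inf f_a\le2M$.
2. For each $x$, $\nabla f_a(x)$ takes at most $D^2$ values as $a$ varies.
3. For each $x$, $\|\nabla f_a(x)\|^2\ge c/\ln M$ for all but at most $D$ indices $a$.

*Proof.* **The chain.** Fix a nondecreasing $C^2$ function $\Gamma$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Let $\psi(t)=1/(1+\exp(-t))$. For $y\in\mathbb R^M$, put $y_0=2$, $z_j=\max(y_j-1,0)$, and

$$\nu_k=\Big(1+\sum_{j>k}z_j^2\Big)^{1/2}\qquad(0\le k\le M).$$

Let $u_k=k+\nu_k+\Gamma(y_k)\psi(y_{k+1})$ for $k<M$, and $u_M=M+1$. Define

$$\Psi(y)=\ln\sum_{k=0}^M\exp(-u_k),\qquad \pi_k=\exp(-u_k-\Psi).$$

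Since $u_k\ge k+1$, we have $-M-1\le\Psi\le0$. Also $\nabla\Psi=-\sum_k\pi_k\nabla u_k$.

Each $\nabla u_k$ has nonnegative entries, and is bounded and Lipschitz with absolute constants. The softmax map is Lipschitz from the maximum norm to the $1$-norm with an absolute constant. Hence $\nabla\Psi$ is also bounded and Lipschitz with absolute constants.

**Its slope.** We claim that

$$y_M<2\ \text{ and }\ \min_jy_j>-1\quad\Longrightarrow\quad\|\nabla\Psi(y)\|\ge c/\sqrt{\ln M}.\tag{11}$$

The sequence $\nu_k$ is nonincreasing and ends at $1$. Let $k_0$ be the first index with $\nu_k\le3M$, and let $k_1\ge k_0$ be the first with $\nu_k<\sqrt2$. Put $\omega=\sum_{k_0\le k<k_1}\pi_k$.

The indices below $k_0$ have total weight at most $2\exp(1-2M)\le1/2$. Since $u_{k_1}\le k_1+3$ and $u_k\ge k+1$, the indices from $k_1$ onward have total weight at most $12\pi_{k_1}$. Therefore

$$\omega+12\pi_{k_1}\ge1/2.\tag{12}$$

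Define $v_j=z_j/\nu_{j-1}$ for $j>k_0$, and $v_j=0$ otherwise. Using $1-t\le-\ln t$,

$$\|v\|^2=\sum_{j>k_0}\Big(1-\frac{\nu_j^2}{\nu_{j-1}^2}\Big)\le2\ln\nu_{k_0}\le2\ln(3M).$$

All products $\langle\nabla u_k,v\rangle$ are nonnegative. For $k_0\le k<k_1$,

$$\langle\nabla u_k,v\rangle\ge\sum_{j>k}\frac{z_j^2}{\nu_k\nu_{j-1}}\ge\frac{\nu_k^2-1}{\nu_k^2}\ge\frac12.$$

Thus $\omega\le2\sqrt{2\ln(3M)}\,\|\nabla\Psi\|$. It remains to bound $\pi_{k_1}$.

- If $y_{k_1}\ge2$, then $k_1<M$ and $y_{k_1+1}\in(-1,2)$. On this interval $\psi'\ge1/10$, so coordinate $k_1+1$ of the gradient gives $\pi_{k_1}\le10\|\nabla\Psi\|$.
- If $y_{k_1}<2$, then $k_1\ge1$ and $\nu_{k_1-1}^2<3$. Hence $k_1-1\ge k_0$ and $u_{k_1-1}\le u_{k_1}+1$, which gives $\pi_{k_1}\le3\omega$.

In both cases, (12) implies (11).

We also need a radial bound. Direct differentiation gives $\langle\nabla u_k,y\rangle\le\nu_k+\sqrt M+C\le u_k+\sqrt M+C$. Moreover,

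$$\sum_k\pi_ku_k=-\Psi-\sum_k\pi_k\ln\pi_k\le M+1+\ln(M+1).$$

It follows that $\langle\nabla\Psi(y),y\rangle\ge-CM$ for all $y$.

**The tree.** Index the coordinates of $x$ by the nonempty words of length at most $M$ over $[D]$. Let $x[a]\in\mathbb R^M$ list the coordinates at the successive prefixes of $a$, so that its last entry is $x_a$. Put

$$\Psi_a(x)=\Psi(x[a])+\big(1+\|\min(x,0)\|^2\big)^{1/2},$$

with the minimum taken entrywise. Then $-M\le\Psi_a(x)\le1+\|x\|$ and $\langle\nabla\Psi_a(x),x\rangle\ge-CM$.

Both summands have entrywise nonpositive gradients, so these cannot cancel. If some coordinate is at most $-1$, the second gradient has norm at least $1/\sqrt2$. With (11), this gives $\|\nabla\Psi_a(x)\|^2\ge c/\ln M$ whenever $x_a<2$.

Let $H(t)=\int_0^t\min\{1,\max\{0,t'\}\}\,dt'$, and define

$$f_a(x)=\Psi_a(x)+H\big(2\|x\|-2M^2-\Psi_a(x)\big).$$

Let $\lambda\in[0,1]$ be the value of $H'$ at this argument. Then

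$$\nabla f_a=(1-\lambda)\nabla\Psi_a+2\lambda\,x/\|x\|.$$

The function $\lambda$ is Lipschitz with an absolute constant. It equals $0$ for $\|x\|\le M^2/2$ and $1$ for $\|x\|\ge3M^2$. Together with $f_a(0)\le1$ and $f_a\ge-M$, this proves property 1.

If $x_a<2$, expanding the square and using the radial bound gives

$$\|\nabla f_a(x)\|^2\ge(1-\lambda)^2\frac c{\ln M}+4\lambda^2-\frac CM\ge\frac{c'}{\ln M}\tag{13}$$

for $M\ge M_0$ and an absolute constant $c'>0$.

**Counting.** If $\|x\|\ge3M^2$, every gradient equals $2x/\|x\|$, so properties 2 and 3 hold. Otherwise, at most $9M^4$ coordinates exceed $1$, and (13) gives property 3.

For property 2, let $w$ be the longest prefix of $a$ with $x_w>1$, or the empty word if there is none. At $y=x[a]$ and all $k>|w|$, we have $z_k=\Gamma(y_k)=\Gamma'(y_k)=0$. Hence $\Psi_a(x)$ and $\nabla\Psi_a(x)$ depend on $a$ only through $w$ and the next letter, if there is one. This leaves at most $(9M^4+1)D\le D^2$ possibilities. ∎

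For a function with $\|\nabla f\|\le\gamma$, the *erasure oracle* returns $\nabla f(x)/p$ with probability $p=\min\{1,\gamma^2/\sigma^2\}$, and zero otherwise. It is unbiased and has variance at most $\sigma^2$. We call answers of the first kind *informative*.

**Lemma 7 (Hardness with small gradients).** There is an absolute constant $c_0\in(0,1]$ with the following property. Let $Q>0$ and

$$0<\gamma^2\le c_0\min\big\{L\Delta,\sqrt{L\Delta\sigma^2/Q}\big\}.$$

There is a random $L$-smooth function $f$, with $\|\nabla f\|\le\gamma$ and $f(0)-\inf f\le\Delta$, such that every algorithm making at most $Q$ erasure queries in expectation satisfies

$$\Pr\left[\|\nabla f(\hat x)\|^2\ge\frac{c\gamma^2}{\ln(3+L\Delta Q/\sigma^2)}\right]\ge\frac12.$$

*Proof.* Put $J=\lceil4pQ\rceil$ and $M=\max\{M_0,2J+2\}$. Draw $a$ uniformly and set

$$f(x)=\frac{\gamma^2}{C_0L}f_a(Lx/\gamma).$$

Property 1 gives the smoothness and gradient bounds. Since $M\le M_0+4+8\gamma^2Q/\sigma^2$, the gap is at most $2M\gamma^2/L\le\Delta$ when $c_0$ is small. The same bound on $M$ gives $\ln M\le C\ln(3+L\Delta Q/\sigma^2)$.

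The expected number of informative answers is at most $pQ$. It exceeds $J$ with probability at most $1/4$.

Now fix the algorithm's random seed and the oracle's coins. By property 2, the executions with at most $J$ informative answers produce at most $D^{2J}$ outputs as $a$ varies. By property 3, each output violates the claimed gradient bound for at most $D$ indices. These indices form a fraction at most $D^{2J+1-M}\le1/4$ of all indices. A union bound completes the proof. ∎

**Proof of Theorem 2.** We may take $x^0=0$. Put $\alpha=L\Delta\sigma_h^2/(nN)$, and let $K$ be the least index with $d_K^2\le\sqrt{K\alpha}$. It exists because $d_n=0$. Then

$$\mathcal R(d)\le\sqrt{\frac{L\Delta\sigma_\phi^2}{nN}}+2\sqrt{K\alpha}+\frac{\sigma_h^2}N.\tag{14}$$

We give one random instance for each term. In each instance, every loss has bounded gradient and gap at most $\Delta$, so both parts of Assumption 3 hold.

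We use the following elementary fact. If each exit has some property with probability at least $1/4$, then with probability at least $1/7$ at least one eighth of the exits have it.

*Backbone noise.* Let every loss be the same function $f(\phi)$ from Lemma 7, with $\sigma=\sigma_\phi$, $Q=nN$ and the largest permitted $\gamma$. All $\zeta_k$ vanish. With probability at least $1/2$,

$$\mathcal E(\hat x)\ge\frac c\Lambda\min\Big\{L\Delta,\sqrt{L\Delta\sigma_\phi^2/(nN)}\Big\}.$$

*Exit noise and heterogeneity.* Divide the clients into $K$ sets of size at most $2n/K$. For each set and each depth, draw an independent exit loss $f(h)$ from Lemma 7, with independent oracle coins and

$$\sigma=\sigma_h,\qquad Q=2nN/K,\qquad \gamma^2=c_0\min\{L\Delta,\sqrt{K\alpha/2}\}.$$

For $k\ge K$ we have $\zeta_k=0$. For $1\le k<K$, the minimality of $K$ gives

$$\zeta_k^2\le\gamma^2\le\sqrt{(K-1)\alpha}<d_{K-1}^2\le d_k^2.$$

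Each function receives at most $Q$ queries in expectation. After simulating the other functions, the output for any one exit is therefore an algorithm covered by Lemma 7. By the fact above, with probability at least $1/7$,

$$\mathcal E(\hat x)\ge\frac c\Lambda\min\{L\Delta,\sqrt{K\alpha}\}.$$

*Identifying the class.* Let $\gamma^2=\frac12\min\{L\Delta,\sigma_h^2/N\}$. Give each exit, independently and uniformly, one of the two scalar losses

$$\frac{\gamma^2}L\sin(Lh/\gamma),\qquad\frac{\gamma^2}L\cos(Lh/\gamma),$$

with its own erasure oracle. Then $\zeta_1\le\gamma\le d_1$ and $\zeta_2=0$.

Since $pN\le1/2$, a given exit receives no informative answer with probability at least $1/2$. Once all other randomness is fixed, neither this event nor the output on it depends on which loss the exit has. The squared derivatives of the two losses sum to $\gamma^2$ at every point. The exit therefore has squared gradient at least $\gamma^2/2$ with probability at least $1/4$. Hence $\mathcal E(\hat x)\ge\gamma^2/16$ with probability at least $1/7$.

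Choose the construction corresponding to the largest term in (14). Averaging over its random losses gives a fixed instance with the stated bound. ∎

## References

[1] B. Liu, Z. Zhou, C. Fang, Y. Tong. Federated Personalization of Early-Exit Networks. CIKM, 2026. arXiv:2601.10015.

[2] K. Pillutla, K. Malik, A. Mohamed, M. Rabbat, M. Sanjabi, L. Xiao. Federated Learning with Partial Model Personalization. ICML, 2022.

[3] Y. Chen, L. Cao, K. Yuan, Z. Wen. Sharper Convergence Guarantees for Federated Learning with Partial Model Personalization. arXiv:2309.17409.

[4] F. Sattler, K.-R. Müller, W. Samek. Clustered Federated Learning: Model-Agnostic Distributed Multitask Optimization under Privacy Constraints. IEEE TNNLS, 2021.

[5] M. Werner, L. He, M. Jordan, M. Jaggi, S. P. Karimireddy. Provably Personalized and Robust Federated Learning. arXiv:2306.08393.

[6] D. Hashemi, L. He, M. Jaggi. CoBo: Collaborative Learning via Bilevel Optimization. arXiv:2409.05539.

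[7] M. Even, L. Massoulié, K. Scaman. Sample Optimality and All-for-all Strategies in Personalized Federated and Collaborative Learning. arXiv:2201.13097.

[8] E. M. Chayti et al. Linear Speedup in Personalized Collaborative Learning. arXiv:2111.05968.

[9] Y. Kiselman, K. Y. Levy. SP-CACW: Convergence-Aware Client Weighting for Selfish Personalized Learning. arXiv:2606.29322.

[10] S. Labbi, P. Mangold, E. Moulines. Best of Both Worlds in Federated LSA: Speedup When Possible, Personalization Always. arXiv:2610.11555.

[11] B. Awerbuch. Complexity of Network Synchronization. Journal of the ACM, 1985.

[12] J. L. Bentley, J. B. Saxe. Decomposable Searching Problems I: Static-to-Dynamic Transformation. Journal of Algorithms, 1980.

[13] I. Diakonikolas, D. M. Kane, A. Stewart. List-Decodable Robust Mean Estimation and Learning Mixtures of Spherical Gaussians. STOC, 2018.

[14] D. Hsu, S. Sabato. Loss Minimization and Parameter Estimation with Heavy Tails. JMLR, 2016.

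[15] Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower Bounds for Finding Stationary Points I. Mathematical Programming, 2020.

[16] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower Bounds for Non-Convex Stochastic Optimization. Mathematical Programming, 2023.

[17] J. Bourgain. The Metrical Interpretation of Superreflexivity in Banach Spaces. Israel Journal of Mathematics, 1986.

[18] G. Kornowski. The Complexity of Finding Stationary Points in Nonsmooth Nonconvex Optimization. arXiv:2609.17780.
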